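# Blind Regions of Quantum Hamiltonian Embeddings: Fixed Shallow Encodings with Normalized Readout Need $2^{\Theta(\sqrt b)}$ Qubits to Learn $b$-Bit Thresholds Distribution-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian embedding classifies data with the ground state of a Hamiltonian built from the training set. Shallow embeddings are universal when the inputs are uniform and the encoding may depend on the target. We determine how far this extends to encodings fixed before the target and the distribution. We consider the normalized readout $O(0)+O(1)=I$, built from a traceless local observable, and constant-depth circuits with fixed wiring whose gates may depend arbitrarily on the input.

Under every input distribution, each such $n$-qubit model has a *blind region* of probability $n^{-O(\log n)}$. Given enough data from this region, the ground state predicts the majority label on almost all of it, for any target whose classes are slightly unbalanced. As a consequence, distribution-free learning of thresholds on $b$-bit integers, or of single bits of a $b$-bit string, requires $2^{\Omega(\sqrt b)}$ qubits, even to error $0.49$. A depth-two construction matches this bound for thresholds. We also prove weaker bounds for encodings of arbitrary depth and for encodings trained to near-minimal energy. Finally, we show that $2b$ qubits learn single bits once the normalization is dropped.

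## I. Introduction

A learning model is useful only if its training procedure finds the classifiers that it can represent. This question is especially concrete for models trained by ground-state preparation [YGH+25, MJB+26], because the selected classifier is determined by the spectrum of a single operator.

Molteni et al. [MJB+26] give two positive results in this direction for their Hamiltonian embeddings. Constant-depth encodings are universal, provided that the inputs are uniform and the encoding is built from the Fourier magnitudes of the target. In addition, on a stabilizer task, the constraints of a physical state let the model learn from fewer examples than its classical Pauli surrogate. They ask which learning problems suit the framework.

In this work, we show that fixed shallow embeddings with the standard normalized readout are unsuited to two of the simplest problems in distribution-free learning. These are thresholds on $b$-bit integers and *dictators*, whose label is one of $b$ input bits. One qubit represents all thresholds, and $b$ qubits represent all dictators. Nevertheless, the ground state learns either class under all distributions only if there are $2^{\Omega(\sqrt b)}$ qubits. The bound allows any classical preprocessing, unlimited data, a perfect solver and arbitrarily small margins. For thresholds it is tight.

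The cause is a structural property of local data Hamiltonians. On a region of inverse quasi-polynomial probability, every state assigns nearly the same score to most inputs. On that region, a slight imbalance between the classes contributes more to the energy than any dependence of the label on the input.

We then examine three ways around the bound. Arbitrary depth lowers the cost, but thresholds still need $\Omega(\sqrt b)$ qubits. For trainable encodings that can switch off their dependence on the input, near-minimal energy gives a learner only if one light cone is already large enough for the class. Dropping the normalization of the readout removes the obstruction for dictators.

The closest earlier negative result is due to Long and Servedio [LS22]. The training energy is an instance of the linear, or unhinged, loss [RMW15], and they give a three-point distribution on which minimizing this loss over a Euclidean ball has error $1/2$. Their example concerns one feature map, and a different map repairs it. Our bound covers all feature maps of a given size, and the optimization runs over quantum many-body states. Other lower bounds that cover all feature maps concern representation [BES02] or agnostic learning [DLS14], whereas our classes are noiseless and easy to represent.

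Our proof uses the extensivity of local Hamiltonians [HM17] and a density-increment argument. It also replaces the $\ell_1$ norm by a nearby uniformly convex norm, as Lee and Naor did for dimension reduction [LN04]. The results on deep and trainable encodings use the random-path argument from online learning [Lit88, RST15], which was applied to quantum states in [ACH+18].

The paper has the following structure.

- Section II defines the model and the learning criterion.
- Section III states the blind-region theorem, the qubit lower bound and the matching construction.
- Section IV treats depth, training and unnormalized readouts.
- Appendices A–D contain the proofs.

## II. Hamiltonian embeddings and distribution-free learning

Let $\Omega$ be a finite input set, and write a label $y\in\{0,1\}$ as $s=(-1)^y$. An *encoding* consists of $n$-qubit unitaries $U(x)$ and a Hermitian observable $A$ with extremal eigenvalues $\pm1$. Except in Section IV C, we use the normalized readout $O(y)=(I+(-1)^yA)/2$ of [MJB+26]. Write $F(x)=U(x)^\dagger A\,U(x)$. A training set $\mathcal T$ of $N$ independent examples defines

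$$
H_{\mathcal T}=\tfrac12\,(I-B_{\mathcal T}),\qquad B_{\mathcal T}=\frac1N\sum_{\ell=1}^N s_\ell F(x_\ell).
$$

A state $\rho$ has *score* $g(x)=\operatorname{Tr}[\rho F(x)]$ and predicts its sign. Our results hold however zero scores are resolved.

We call $\rho$ a *low-energy state* if $\operatorname{Tr}[\rho B_{\mathcal T}]\ge\frac12\lambda_{\max}(B_{\mathcal T})$. For traceless $A$, these are the states that gain at least half of the ground-state energy advantage over $1/2$. They include all ground states.

**Definition 1 (Degree).** Let $\mathcal P$ be the set of Pauli strings that occur in $F(x)$ for some $x$. The encoding has *degree* $\Delta$ if $A$ is traceless and each member of $\mathcal P$ shares a qubit with at most $\Delta$ members of $\mathcal P$, itself included.

Degree $\Delta$ implies $|\mathcal P|\le n\Delta$. Suppose that $U(x)$ has constant depth and fixed wiring, and that $A$ is a traceless sum of constant-weight Pauli strings with $O(1)$ terms per qubit. Then $\Delta=O(1)$, however the gates depend on $x$. The universal encoding of [MJB+26] has $\Delta\le3$. Their $K$-layer ring circuit, at any fixed parameters, has $\Delta=2^{O(K)}$.

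**Definition 2 (Distribution-free learning).** An encoding *learns* a class $\mathcal C$ of targets $s:\Omega\to\{\pm1\}$ to error $\eta$ if the following holds for every $s\in\mathcal C$ and every distribution $\mathcal D$ on $\Omega$. As $N\to\infty$, the probability that all ground states of $H_{\mathcal T}$ have error at most $\eta$ under $\mathcal D$ tends to one.

The definition places no bound on sample size or running time. *Thresholds* are the functions on $\{0,\dots,2^b-1\}$ that equal $+1$ exactly when $x>\theta$, for $\theta\in\mathbb R$. *Dictators* are the functions $(-1)^{x_j}$ on $\{0,1\}^b$.

Throughout, $C$ and $c$ are positive universal constants, $0<\varepsilon\le1/4$, and $\mu_S$ denotes $\mu$ conditioned on $S$.

## III. Limits of shallow encodings

### A. Blind regions

An example shows the effect. Take $U(x)=\bigotimes_jX^{x_j}$ and $A=\frac1b\sum_jZ_j$, and let the target be $(-1)^{x_1}$. Restrict to strings with $\sum_j(-1)^{x_j}=w$, where $1/\varepsilon<w<b$. Give the two classes probabilities $(1\pm\varepsilon)/2$, uniformly within each class.

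Every bit $j\ne1$ then has correlation $(\varepsilon w-1)/(b-1)>0$ with the label. For large $N$ the ground state is $|0^b\rangle$, and its score is $w/b$ on all of these strings. The classifier is constant.

Our main theorem shows that no shallow encoding avoids this behavior.

**Theorem 3 (Blind regions).** *Consider a fixed encoding of degree $\Delta$ on $n$ qubits, and let $Q=3n\Delta$. For every distribution $\mu$ on $\Omega$ there is a set $S$ with*

$$
\mu(S)\ \ge\ \exp\!\big(-C\Delta^4\varepsilon^{-2}\ln^2Q\big)
$$

*and the following property. Let $\mathcal D$ be any distribution with $\mathcal D\le3\mu_S$ pointwise, and let $s$ be any target with $|\mathbb E_{\mathcal D}s|\ge\varepsilon$. If $N\ge C\Delta^4Q^4\varepsilon^{-2}\ln(Q/\delta)$, then with probability at least $1-\delta$, every low-energy state predicts the majority label on a set of $\mathcal D$-probability at least $1-\varepsilon$.*

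The region is independent of the target, and the bound on its probability is independent of the input dimension. We can also remove $S$ and apply the theorem again. For constant $\Delta$ and $\varepsilon$, this covers all but an $\varepsilon$-fraction of $\mu$ by $n^{O(\log n)}$ blind regions.

### B. The number of qubits needed to learn

A class can be learned only if none of its members splits a blind region evenly. Thresholds and dictators split every sufficiently large set.

**Corollary 4 (Qubit lower bound).** *If a fixed encoding of degree $\Delta$ on $n$ qubits learns thresholds or dictators to error $\frac12-2\varepsilon$, then*

$$
\ln(3n\Delta)\ \ge\ c\,\varepsilon\sqrt b\,/\Delta^2 .
$$

*In particular, constant $\Delta$ and $\varepsilon$ require $n=2^{\Omega(\sqrt b)}$.*

This reverses the comparison with the Pauli surrogate in [MJB+26]. In the $b$-qubit encoding above, the Pauli features are proportional to $(-1)^{x_j}$. Least squares on these features interpolates every dictator. By the VC bound [SB14], it reaches error $\varepsilon$ under every distribution from $O(b/\varepsilon^2)$ examples. The ground state fails with unlimited data, and so does that of every other constant-degree encoding on $2^{o(\sqrt b)}$ qubits.

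There is no conflict with the generalization bound of [MJB+26], since the training energy is large on these distributions.

### C. A matching construction

The square root is the correct exponent.

**Theorem 5 (Matching upper bound).** *For all $b$ and $\varepsilon$ there is a depth-two encoding of degree $1$ on*

$$
n=O\big(b^2\varepsilon^{-4}\,64^{\lceil\sqrt b\rceil}\big)
$$

*qubits with the following property. On every training set labeled by a threshold, every ground state has training error at most $\varepsilon$. For $N\ge C(n+\ln(1/\delta))/\varepsilon^2$, with probability at least $1-\delta$, every ground state has test error at most $2\varepsilon$.*

The encoding is obtained by the probabilistic method, and its readout averages $Z$ over half of the qubits. It examines the input at $\lceil\sqrt b\rceil$ resolutions, and each resolution receives four times as many qubits as the preceding one.

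Theorem 5 also shows that the probability $n^{-O(\log n)}$ in Theorem 3 is optimal up to the constant in the exponent. Take the encoding with test error $1/10$, and let $\mu$ be uniform. By the proof of Corollary 4, a region that is blind for $\varepsilon=1/10$ cannot contain two points. Its probability is therefore $2^{-b}=n^{-\Omega(\log n)}$.

## IV. Depth, training and the choice of readout

### A. Encodings of arbitrary depth

Deep encodings can store a hypothesis in a register, as in the discrete-cube-root construction of [MJB+26]. This learns dictators with $O(\log b)$ qubits and thresholds with $O(b)$ qubits. For thresholds, some growth with $b$ is unavoidable.

**Theorem 6 (Arbitrary depth).** *Suppose that a fixed encoding on $n$ qubits, with any $U$ and $A$, learns thresholds to error $\frac12-2\varepsilon$. Then*

$$
n\ln(2|\mathcal P|)\ \ge\ c\,\varepsilon^6b .
$$

For constant $\varepsilon$ this gives $n=\Omega(\sqrt b)$, since $|\mathcal P|\le4^n$. When $|\mathcal P|=\operatorname{poly}(n)$, it gives $n=\Omega(b/\log b)$. In particular, no fixed encoding on finitely many qubits learns thresholds on all the integers.

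### B. Trainable encodings

Now let $U$ depend on parameters $\alpha\in[-1,1]^M$. Write $A=\sum_ja_jA_j$ with Hermitian $A_j$, where $\|A_j\|\le1$ and $\sum_j|a_j|\le1$. We say that the model has *light cones of size* $(k,m,L)$, with $k,m,L\ge1$, if each $U(x,\alpha)^\dagger A_jU(x,\alpha)$

- acts on a fixed set of at most $k$ qubits,
- depends on a fixed set of at most $m$ parameters, and
- is $L$-Lipschitz in $\alpha$, from the $\ell_\infty$ norm to the operator norm.

The *Littlestone dimension* of $\mathcal C$ is the largest depth of a complete binary tree, with inputs at its nodes, such that the signs along every path are the labels given to those inputs by some member of $\mathcal C$ [Lit88].

**Theorem 7 (Trainable encodings).** *Suppose that the model has light cones of size $(k,m,L)$, and that $U(x,\alpha_0)$ is independent of $x$ for some $\alpha_0$. Suppose that $\mathcal C$ has Littlestone dimension at least*

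$$
C\varepsilon^{-4}\big(k+m\ln(L/\varepsilon)\big).
$$

*Then there are a target in $\mathcal C$ and a distribution for which the following holds with probability tending to one as $N\to\infty$. Every pair $(\alpha,\rho)$ whose training energy is within $\varepsilon^2/80$ of the minimum has error greater than $\frac12-2\varepsilon$.*

The number of qubits does not appear. Consider the $K$-layer ring circuit of [MJB+26] on inputs in $\{0,1\}^d$. By periodicity, each parameter may be restricted to $[-\pi,\pi]$ and rescaled. Then $k=O(K)$ and $m,L=O(K^2d)$, and $\alpha_0=0$ gives the identity.

Halfspaces on the cube have Littlestone dimension at least $\binom d2$ [MT94]. Hence, at any width, minimizing the energy of this circuit fails to learn halfspaces to error $0.49$ unless $K=\Omega(\sqrt{d/\log d})$.

### C. Readouts without normalization

Molteni et al. note that $O(0)+O(1)=I$ is optional. In their general model, $H_{\mathcal T}=I-\frac1N\sum_\ell U(x_\ell)^\dagger O(y_\ell)U(x_\ell)$, and the predicted label is the one with the larger expectation value. Corollary 4 and the next result show that this choice can change the number of qubits superpolynomially.

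**Proposition 8 (Abstaining readouts).** *There are a depth-one product encoding on $2b$ qubits and two-local readouts $0\preceq O(y)\preceq I$ with the following property. For every dictator, every distribution and $N\ge C\varepsilon^{-2}\ln(2b/\delta)$, with probability at least $1-\delta$, every ground state has error at most $4\varepsilon$.*

The readout gives each pair of qubits a state that abstains from voting at a fixed energy cost. Weakly correlated features then stay silent.

## V. Discussion

We have shown that the universality of fixed shallow embeddings with normalized readout does not extend to distribution-free learning at polynomial size. Blind regions of probability $n^{-O(\log n)}$ are unavoidable, and the resulting cost for thresholds is $2^{\Theta(\sqrt b)}$ qubits.

The lower bounds are asymptotic and concern a distribution chosen after the model. They do not predict performance on a particular benchmark. They apply to all sufficiently large training sets, and they do not exclude success at one specially tuned sample size. Theorem 7 concerns near-minimizers of the unregularized energy, so it does not cover early stopping or other losses.

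Three quantitative questions remain. For deep encodings, the cost of thresholds lies between $\Omega(\sqrt b)$ and $O(b)$ qubits. For shallow encodings, we do not know whether $2^{O(\sqrt b)}$ qubits suffice for dictators. We also do not know whether the bound of Theorem 5 can be attained with the readout $\frac1n\sum_iZ_i$ on all qubits.

## Appendix A: Existence of blind regions

The proof has two ingredients. The ground-state energy controls the $\ell_1$ norm of the Pauli coefficients. A region that maximizes a suitable potential then has nearly constant scores.

### 1. Energy and Pauli coefficients

The first lemma is a version of a bound in [HM17].

**Lemma 9.** *For an encoding of degree $\Delta$ and every $v\in\mathbb R^{\mathcal P}$,*

$$
\frac{\|v\|_1}{\Delta^2}\le\lambda_{\max}\Big(\sum_Pv_PP\Big)\le\Big\|\sum_Pv_PP\Big\|\le\|v\|_1 .
$$

*Proof.* Only the first inequality needs an argument. Join two strings if some member of $\mathcal P$ overlaps both. This graph has degree at most $\Delta^2-1$, so it can be properly colored with $\Delta^2$ colors. Some color class $\mathcal I$ has $\sum_{P\in\mathcal I}|v_P|\ge\|v\|_1/\Delta^2$.

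The members of $\mathcal I$ have disjoint supports, so $\rho=2^{-n}\prod_{P\in\mathcal I}(I+\operatorname{sgn}(v_P)P)$ is a state. A product of two or more members of $\mathcal I$ is not in $\mathcal P$, because it overlaps two strings of the same color. The identity is not in $\mathcal P$ either. Hence $\operatorname{Tr}[\rho\sum_Pv_PP]=\sum_{P\in\mathcal I}|v_P|$. ∎

### 2. A region on which every score is flat

Let $v(x)$ be the Pauli coefficient vector of $F(x)$. Since $\|F(x)\|=1$, Lemma 9 gives $1\le\|v(x)\|_1\le\Delta^2$. For $\mu(E)>0$, write $v_E=\mathbb E_{\mu_E}v$ and $F_E=\mathbb E_{\mu_E}F$.

We use the strong convexity of the squared $\ell_p$ norm [BCL94]. For $1<p\le2$ and any finitely supported random vector $V$,

$$
\mathbb E\|V\|_p^2\ \ge\ \|\mathbb EV\|_p^2+(p-1)\,\mathbb E\|V-\mathbb EV\|_p^2 . \tag{A1}
$$

**Lemma 10.** *For every $0<\kappa\le1$ there are a set $S$ and a number $r\ge1/(2Q)$ such that:*

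1. $\mu(S)\ge\exp(-6e^2\kappa^{-2}\ln^2Q)$;
2. *$\lambda_{\max}(F_S)$ and $\lambda_{\max}(-F_S)$ are both at least $r/\Delta^2$;*
3. *every score $g$ satisfies $\mathbb E_{\mu_S}|g-\bar g|\le\kappa r$, where $\bar g=\mathbb E_{\mu_S}g$.*

*Proof.* Set $p=1+1/\ln Q$ and $\gamma=\kappa^2/(e^2\ln Q)$. Since $|\mathcal P|\le Q$, Hölder's inequality gives $\|u\|_p\le\|u\|_1\le e\|u\|_p$ on $\mathbb R^{\mathcal P}$. Among sets of positive probability, choose $S$ to maximize

$$
\Psi(E)=\mu(E)^\gamma\,\|v_E\|_p^2 ,
$$

and put $r=\|v_S\|_1$. Item 2 follows from Lemma 9.

Some string $P$ has $\mathbb E_\mu|v_P(x)|\ge1/Q$. One of the sets $\{v_P>0\}$ and $\{v_P<0\}$, call it $E$, therefore satisfies $\mu(E)\|v_E\|_p\ge1/(2Q)$. Thus $\Psi(S)\ge\Psi(E)\ge(2Q)^{-2}$, and so $r\ge1/(2Q)$. Since $\|v_S\|_p\le\Delta^2$, we also get

$$
\mu(S)\ge(2Q\Delta^2)^{-2/\gamma}\ge Q^{-6/\gamma},
$$

which is item 1.

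For item 3, assume that $g$ is not constant under $\mu_S$. Split $S$ into $E=S\cap\{g\ge\bar g\}$ and $E'=S\setminus E$, with conditional probabilities $q$ and $1-q$. Let $V$ equal $v_E$ with probability $q$ and $v_{E'}$ otherwise, so that $\mathbb EV=v_S$.

Maximality of $S$ gives $\|v_E\|_p^2\le q^{-\gamma}\|v_S\|_p^2$, and similarly for $E'$. Hence

$$
\mathbb E\|V\|_p^2\le\big(q^{1-\gamma}+(1-q)^{1-\gamma}\big)\|v_S\|_p^2\le2^\gamma\|v_S\|_p^2\le(1+\gamma)\|v_S\|_p^2 .
$$

By (A1), $\mathbb E\|V-v_S\|_p^2\le\gamma r^2\ln Q$. The function $g-\bar g$ has constant sign on each part, so

$$
\begin{aligned}
\mathbb E_{\mu_S}|g-\bar g|&=q\,\big|\operatorname{Tr}[\rho(F_E-F_S)]\big|+(1-q)\big|\operatorname{Tr}[\rho(F_{E'}-F_S)]\big|\\
&\le\mathbb E\|V-v_S\|_1\le e\sqrt{\gamma\ln Q}\;r=\kappa r . \qquad ∎
\end{aligned}
$$

### 3. Proof of Theorem 3

Apply Lemma 10 with $\kappa=\varepsilon/(24\Delta^2)$. Item 1 gives the stated probability of $S$.

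Each Pauli coefficient of $sF(x)$ lies in $[-1,1]$. Suppose that $N\ge8Q^4\kappa^{-2}\ln(2Q/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta$, all coefficients of $B_{\mathcal T}$ are within $\kappa/(2Q^2)$ of their means. On this event,

$$
\|B_{\mathcal T}-\mathbb E_{\mathcal D}[sF]\|\le\kappa/(2Q)\le\kappa r .
$$

Let $\bar s=\mathbb E_{\mathcal D}s$ and $\sigma=\operatorname{sgn}\bar s$. Since $\mathcal D\le3\mu_S$, item 3 gives $|\mathbb E_{\mathcal D}[sg]-\bar s\bar g|\le3\kappa r$. Every state therefore satisfies

$$
\big|\operatorname{Tr}[\rho B_{\mathcal T}]-\bar s\,\bar g\big|\le4\kappa r .
$$

Item 2 now yields $\lambda_{\max}(B_{\mathcal T})\ge|\bar s|r/\Delta^2-4\kappa r$. For a low-energy state it follows that

$$
\bar s\,\bar g\ \ge\ \frac{|\bar s|\,r}{2\Delta^2}-6\kappa r\ \ge\ \frac{|\bar s|\,r}{4\Delta^2},
$$

where we used $|\bar s|\ge\varepsilon$. Thus $\sigma\bar g\ge r/(4\Delta^2)$. By Markov's inequality and item 3,

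$$
\mathcal D(\sigma g\le0)\le\frac{3\kappa r}{r/(4\Delta^2)}=\frac\varepsilon2 . \qquad ∎
$$

### 4. Proof of Corollary 4

Take $\mu$ uniform. If the claimed inequality fails for a sufficiently small constant $c$, then Theorem 3 gives $|S|\ge2^{5b/6}$, and in particular $|S|\ge2$.

Some member of the class gives each label to at least a quarter of $S$. For thresholds, cut $S$ at its median. For dictators, subadditivity of entropy gives a coordinate with entropy at least $5/6$ under $\mu_S$. This exceeds the binary entropy of $1/4$, which is less than $0.82$.

Let $\mathcal D$ give the two classes probabilities $(1\pm\varepsilon)/2$, uniformly within each class of $S$. Then $\mathcal D\le3\mu_S$ and $|\mathbb E_{\mathcal D}s|=\varepsilon$. By Theorem 3, with probability tending to one, every ground state has error at least $(1-\varepsilon)/2-\varepsilon>\frac12-2\varepsilon$. ∎

## Appendix B: The matching construction

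We prove Theorem 5 by constructing a random encoding whose average score is correct. We then transfer the conclusion to one realization, using only the concentration of its ground-state energy.

### 1. The encoding

Let $h=\lceil\sqrt b\rceil$, and write each input with $h$ digits in base $2^h$. A *level-$j$ block* is a set of all inputs that share their first $j$ digits. Blocks are intervals, and level-$h$ blocks are single points. Set

$$
\beta=\frac{\varepsilon}{2h\,2^h},\qquad q=\frac\beta8 .
$$

For each $j=1,\dots,h$, take $R4^j$ pairs of qubits, where the integer $R$ is chosen below. The total number of pairs is $J\le\frac43R4^h$.

For each pair $(i,i')$ at level $j$, draw the following variables independently:

- for each level-$j$ block $u$, a value $\xi_u$ that equals $+1$ or $-1$ with probability $q/2$ each, and $0$ otherwise;
- for each input $x$, a uniform sign $\zeta_x$.

For $x\in u$, put $\phi_i(x)=\xi_u$ and $\phi'_i(x)=(1-|\xi_u|)\zeta_x$. Exactly one of these two numbers is nonzero.

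On input $x$, the circuit swaps the pair if $\phi_i(x)=0$. It then applies $X$ to qubit $i$ if the nonzero number is $-1$. With $A=\frac1J\sum_iZ_i$, we obtain

$$
F(x)=\frac1J\sum_i\big(\phi_i(x)Z_i+\phi'_i(x)Z_{i'}\big).
$$

This encoding has depth two and degree $1$. For $\nu\in\mathbb R^\Omega$, let $\langle\phi,\nu\rangle=\sum_x\phi(x)\nu(x)$ and define

$$
W(\nu)=J\,\lambda_{\max}\Big(\sum_x\nu(x)F(x)\Big)=\sum_i\big(|\langle\phi_i,\nu\rangle|+|\langle\phi'_i,\nu\rangle|\big),\qquad\overline W=\mathbb EW .
$$

### 2. Concentration of the energy

Let $\sigma_i$ be independent uniform signs. Symmetrization and the contraction inequality [LT91, Lemma 6.3 and Theorem 4.12] each cost a factor of two and give

$$
\mathbb E\sup_{\|\nu\|_1\le1}\Big|\sum_i\big(|\langle\phi_i,\nu\rangle|-\mathbb E|\langle\phi_i,\nu\rangle|\big)\Big|\le4\,\mathbb E\max_x\Big|\sum_i\sigma_i\phi_i(x)\Big|\le4\sqrt{2J\ln(2|\Omega|)} .
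$$

The same holds for the $\phi'_i$. We can therefore fix a realization with

$$
\sup_{\|\nu\|_1\le1}|W(\nu)-\overline W(\nu)|\le\tau:=8\sqrt{2J\ln(2|\Omega|)} . \tag{B1}
$$

### 3. The average score

For $\|\nu\|_1\le1$, and with $\operatorname{sgn}0=0$, define

$$
G_\nu(x)=\mathbb E\sum_i\big(\operatorname{sgn}\langle\phi_i,\nu\rangle\,\phi_i(x)+\operatorname{sgn}\langle\phi'_i,\nu\rangle\,\phi'_i(x)\big).
$$

Then $\overline W(\omega)\ge\langle G_\nu,\omega\rangle$ for all $\omega$, with equality at $\omega=\nu$.

Consider a level-$j$ pair, and let $u$ be the level-$j$ block containing $x$. Write $\nu(u)=\sum_{z\in u}\nu(z)$. We have $\langle\phi_i,\nu\rangle=\xi_u\nu(u)+Y$, where $Y$ is independent of $\xi_u$ and $\mathbb E|Y|\le q$. The contribution of $\phi_i$ to $G_\nu(x)$ is

$$
\tfrac q2\,\mathbb E\big[\operatorname{sgn}(Y+\nu(u))-\operatorname{sgn}(Y-\nu(u))\big]. \tag{B2}
$$

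This has magnitude at most $q$, and it is zero or has the sign of $\nu(u)$. If $|\nu(u)|\ge\beta/2$, its magnitude is at least $q\Pr(|Y|<\beta/2)\ge\frac34q$, by Markov's inequality.

Conditioning on the $\xi$ variables and averaging over $\zeta_x$ shows in the same way that the contribution of $\phi'_i$ is zero or has the sign of $\nu(x)$.

### 4. Proof of Theorem 5

Fix a training set labeled by a threshold $s$. Let $\nu(x)$ be $s(x)$ times the fraction of examples equal to $x$. The *mass* of a set is the fraction of examples in it.

Call a block *pure* if $s$ is constant on it. Assign each input to the pure block of smallest level that contains it. At most one block per level is impure, so at most $h2^h$ blocks are assigned. The assigned blocks of mass less than $\beta$ have total mass at most $\varepsilon/2$.

Let $g$ be the score of any ground state. Let $E$ be the set of inputs with $s(x)g(x)\le0$ whose assigned block has mass at least $\beta$. Write $\nu_E$ for the restriction of $\nu$ to $E$, and put $\nu'=\nu-\frac12\nu_E$. It remains to show that $\|\nu_E\|_1\le\varepsilon/2$.

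Take $x\in E$, with assigned block $u$ at level $j$. Then $s(x)\nu'(u)\ge\beta/2$. All finer blocks containing $x$ are pure, so their contributions to $s(x)G_{\nu'}(x)$ are nonnegative, as are those of all the $\phi'_i$. By (B2),

$$
s(x)G_{\nu'}(x)\ \ge\ Rq\Big(\tfrac34\,4^j-\sum_{l<j}4^l\Big)\ \ge\ Rq .
$$

Consequently,

$$
\overline W(\nu)-\overline W(\nu')\ge\langle G_{\nu'},\nu-\nu'\rangle\ge\tfrac12Rq\,\|\nu_E\|_1 .
$$

On the other hand, $\langle g,\nu_E\rangle\le0$ and $g$ comes from a ground state, so

$$
W(\nu')\ge J\langle g,\nu'\rangle\ge J\langle g,\nu\rangle=W(\nu).
$$

Combining the last two displays with (B1) gives

$$
\|\nu_E\|_1\le\frac{4\tau}{Rq}=O\Big(\frac1q\sqrt{4^hb/R}\Big).
$$

The choice $R=\lceil C4^hb/(q\varepsilon)^2\rceil$ makes this at most $\varepsilon/2$. It gives $n=2J=O(64^hb^2\varepsilon^{-4})$.

Finally, the sets $\{x:s(x)g(x)\le0\}$ are halfspaces in $n$ fixed features, so they have VC dimension $O(n)$. Their empirical and true probabilities agree to within $\varepsilon$, uniformly, once $N\ge C(n+\ln(1/\delta))/\varepsilon^2$ [SB14, Theorem 6.8]. ∎

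## Appendix C: Deep and trainable encodings

### 1. Two common ingredients

In this appendix, $\kappa=\varepsilon^2/20$.

**Lemma 11 (Class imbalance).** *Let $\mathcal G$ be a set of real functions, $\mu$ a distribution, $s$ a target and $r>0$. Suppose that:*

1. *$|\mathbb E_\mu s|\le\kappa$, and $|\mathbb E_\mu[sg]|\le\kappa r$ for all $g\in\mathcal G$;*
2. *some $g_0\in\mathcal G$ has $\mathbb E_\mu g_0\ge(1-\kappa)r$;*
3. *$\mathbb E_\mu g\le(1+\kappa)\,r\sqrt{\mu(g>0)}$ for all $g\in\mathcal G$.*

*Let $\mathcal D$ be proportional to $(1+\varepsilon s)\mu$. Then every $g\in\mathcal G$ that maximizes $\mathbb E_{\mathcal D}[sg]$ to within $\kappa r$ has error greater than $\frac12-2\varepsilon$ under $\mathcal D$.*

*Proof.* The normalizing constant is $Z=1+\varepsilon\mathbb E_\mu s\le1+\varepsilon\kappa$, and

$$
Z\,\mathbb E_{\mathcal D}[sg]=\mathbb E_\mu[sg]+\varepsilon\,\mathbb E_\mu g .
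$$

Comparing $g$ with $g_0$ gives $\mathbb E_\mu g\ge(1-4\kappa/\varepsilon)r$. By item 3, $\sqrt{\mu(g>0)}\ge1-5\kappa/\varepsilon$, so $\mu(g\le0)\le10\kappa/\varepsilon=\varepsilon/2$. The error is at least

$$
\mathcal D(s=-1,\ g>0)\ge\frac{1-\varepsilon}{Z}\cdot\frac{1-\kappa-\varepsilon}2>\frac12-2\varepsilon . \qquad ∎
$$

We also use the matrix Azuma inequality [Tro12, Theorem 7.1]. Let $\sigma_1,\dots,\sigma_t$ be independent uniform signs. Let $M_i$ be $D\times D$ Hermitian matrices with $\|M_i\|\le a$, where $M_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Then

$$
\Pr\Big(\Big\|\frac1t\sum_i\sigma_iM_i\Big\|\ge u\Big)\le2D\,e^{-tu^2/(8a^2)} . \tag{C1}
$$

### 2. Proof of Theorem 6

Set $t=\lceil32(n+3)/\kappa^2\rceil$ and $\gamma=\kappa/(2t+2)$. It suffices to show that learning fails when

$$
b\ge t+\gamma^{-1}\log_2(2|\mathcal P|),
$$

since the right side is $O(\varepsilon^{-6}n\ln(2|\mathcal P|))$.

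Let $F_E$ be the uniform average of $F$ over $E$. Choose a nonempty $S$ that maximizes $|S|^\gamma\|F_S\|$, and put $r=\|F_S\|$.

The operator norm is at least the magnitude of each Pauli coefficient, and the Pauli coefficients of $F(x)$ have $\ell_1$ norm at least one. As in Lemma 10, some $E$ therefore has $2^{-b}|E|\,\|F_E\|\ge1/(2|\mathcal P|)$. Since $r\le1$, we get $r>0$ and $|S|\ge2^b(2|\mathcal P|)^{-1/\gamma}\ge2^t$.

Choose a sign $\sigma$ and a score $g_0$ such that $\sigma g_0$ has mean $r$ on $S$. For $x\in S$, maximality and the weighted AM–GM inequality give

$$
\sum_{z\in S\setminus\{x\}}\sigma g_0(z)\le r\,|S|^\gamma(|S|-1)^{1-\gamma}\le r\,(|S|-1+\gamma).
$$

Hence $\sigma g_0\ge(1-\gamma)r\geq(1-\kappa)r$ everywhere on $S$.

Take $2^t-1$ consecutive blocks of $S$, each of size $\lfloor|S|/2^t\rfloor\ge|S|/2^{t+1}$. For a block $I$ and a nonempty $E\subseteq I$, maximality gives

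$$
\|F_E\|\le r\,(|S|/|E|)^\gamma\le(1+\kappa)\,r\,(|I|/|E|)^\gamma . \tag{C2}
$$

Arrange the blocks in a complete binary search tree of depth $t$, and follow a uniformly random path $I_1,\dots,I_t$. The path ends in a gap between blocks, or beyond an end block. A threshold $s$ placed there is constant on each $I_i$. Its value $\sigma_i$ on $I_i$ is a uniform sign, independent of the earlier ones.

Let $\mu$ be the equal mixture of the uniform distributions on $I_1,\dots,I_t$. Then

$$
\mathbb E_\mu[sF]=\frac1t\sum_i\sigma_iF_{I_i},\qquad\mathbb E_\mu s=\frac1t\sum_i\sigma_i ,
$$

and $\|F_{I_i}\|\le2r$ by (C2). By (C1), the probability that $\|\mathbb E_\mu[sF]\|>\kappa r$ or $|\mathbb E_\mu s|>\kappa$ is at most $2^{n+1}e^{-t\kappa^2/32}+2e^{-t\kappa^2/8}<1$. Fix a path on which neither event occurs.

Apply Lemma 11 to the target $\sigma s$ and the functions $\sigma g$. This change of sign affects neither energies nor errors. Items 1 and 2 have been verified. For item 3, apply (C2) to $E=I_i\cap\{\sigma g>0\}$. The mean of $\sigma g$ on $I_i$ is then at most

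$$
(1+\kappa)\,r\,(|E|/|I_i|)^{1-\gamma}\le(1+\kappa)\,r\sqrt{|E|/|I_i|},
$$

and Jensen's inequality completes the verification.

As $N\to\infty$, $B_{\mathcal T}$ converges in probability to $\mathbb E_{\mathcal D}[sF]$. With probability tending to one, every ground state is then within $\kappa r$ of optimal, and the lemma applies to it. ∎

### 3. Proof of Theorem 7

Take a Littlestone tree of depth $t\ge C\varepsilon^{-4}(k+m\ln(L/\varepsilon))$. Follow a uniformly random path with inputs $x_i$ and signs $\sigma_i$. Let $s\in\mathcal C$ realize this path, and let $\mu$ be uniform on its inputs. Write $F_j(x,\alpha)=U(x,\alpha)^\dagger A_jU(x,\alpha)$ and

$$
Y_j=\sup_\alpha\Big\|\frac1t\sum_i\sigma_iF_j(x_i,\alpha)\Big\|\le1 .
$$

The parameters that enter $F_j$ have a $\kappa/(8L)$-net of size at most $(24L/\kappa)^m$. Applying (C1) on this net gives

$$
\Pr(Y_j\ge\kappa/4)\le2^{k+1}(24L/\kappa)^me^{-t\kappa^2/512}\le\kappa/4 .
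$$

Hence $\mathbb EY_j\le\kappa/2$. Also $\mathbb E|\mathbb E_\mu s|\le t^{-1/2}\le\kappa/2$. Some path therefore has

$$
|\mathbb E_\mu s|+\sum_j|a_j|Y_j\le\kappa .
$$

This is item 1 of Lemma 11, with $r=1$ and with $\mathcal G$ the set of scores of all pairs $(\alpha,\rho)$. At $\alpha_0$, a top eigenvector of the input-independent operator $F$ has score identically $1$, which gives item 2. Item 3 holds because $g\le1$.

With probability tending to one, the empirical distribution is within $\kappa/4$ of $\mathcal D$ in $\ell_1$ distance. Every empirical correlation is then within $\kappa/4$ of $\mathbb E_{\mathcal D}[sg]$. A training energy within $\kappa/4=\varepsilon^2/80$ of the minimum thus gives a true correlation within $\kappa$ of the supremum, and Lemma 11 applies. ∎

For completeness, we recall why halfspaces on $\{0,1\}^d$ have Littlestone dimension at least $\binom d2$. Suppose that weights $w_1,\dots,w_{l-1}$ with distinct subset sums have been chosen. On the $2^{l-1}$ points whose last nonzero coordinate is the $l$-th, the sign of $w\cdot x$ is a threshold in the subset sum, located at $-w_l$. Binary search gives $l-1$ levels of the tree and leaves an open interval for $w_l$. Choose $w_l$ generically in that interval and continue. Later weights do not change earlier labels, so the total depth is $\sum_{l=2}^d(l-1)=\binom d2$.

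## Appendix D: Learning dictators with abstention

We prove Proposition 8. Use $b$ pairs of qubits $(j,j')$, and let $\Pi_j=|1\rangle\langle1|$ act on qubit $j'$. Define

$$
U(x)=\bigotimes_jX_j^{x_j},\qquad O(y)=\frac1b\sum_j\Big[\Pi_j\,\frac{I+(-1)^yZ_j}2+(1-\varepsilon)(I-\Pi_j)\Big].
$$

The data Hamiltonian is diagonal and is a sum over pairs. Let $e_j$ be the training error of $(-1)^{x_j}$. Up to the factor $1/b$, pair $j$ has three options:

- it abstains, with $\Pi_j=0$, at energy $\varepsilon$;
- it votes for $(-1)^{x_j}$, at energy $e_j$;
- it votes for $-(-1)^{x_j}$, at energy $1-e_j$.

In any ground state, a pair can vote only for a function of training error at most $\varepsilon$. The pair of the true dictator always votes, since its training error is zero.

The prediction is the sign of $\sum_j\langle\Pi_jZ_j\rangle(-1)^{x_j}$. It is therefore a weighted majority, with nonzero total weight, of functions whose training error is at most $\varepsilon$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all these functions have true error at most $2\varepsilon$. The majority errs or ties only where at least half of the weight errs. Markov's inequality bounds the probability of this event by $4\varepsilon$. ∎
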